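\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Order-Optimal Output Synchronization to an Unknown Analytic Leader over Switching Networks with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a class of uncertain nonlinear followers can track a leader with no known model over a directed switching network with unit weights and a dwell time. The leader's output is only assumed to be analytic and bounded by one in a strip around the time axis. Each follower measures its own state exactly, and the sum of its relative outputs up to a noise bounded by $\delta$. We show that the optimal worst-case steady-state error is of exact order $\delta^{\alpha}$, where $\alpha$ is a limiting harmonic measure determined by the network and the strip. We first prove the lower bound for all deterministic distributed control laws, even if the followers know the network and exchange unlimited noise-free data. Then, we attain it up to a constant factor by an adaptive control law without any communication channel. This law needs a common clock, the bound $\delta$, and one sufficiently large design parameter. Finally, we show that $\alpha>0$ if and only if the network is jointly connected, and that $\alpha=1$ if and only if it is eventually connected at every instant.
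\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{L}{eader-following} synchronization is a basic task in the cooperative control of multi-agent systems. A group of followers has to reproduce the output of a leader, while each follower obtains information only from its current neighbors. The task is most demanding when the network is merely jointly connected. A follower may then be cut off from the leader again and again, and it has to predict the leader until new information arrives.

For single integrators, jointly connected networks were treated in \cite{JLM}. For dynamic leaders, the prediction is usually supplied by a distributed observer that contains a model of the leader \cite{CSH}. In \cite{LH}, such an observer was combined with adaptive control to handle higher-order nonlinear followers over directed switching networks. In \cite{CLH}, an output-based observer was obtained for known linear leaders with a limited degree of exponential instability, the followers' graph being undirected. Uncertain linear leaders were considered over static digraphs in \cite{WZC} and over jointly connected networks in \cite{LWH}, and a parameterized unknown nonlinear leader was considered in \cite{YX}. All these leaders are described by finitely many parameters. A leader with an arbitrary bounded input was tracked in \cite{LLRX}, but over a static connected graph.

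Our starting point is the work of Huang \cite{Huang}, which has three attractive features. It uses only the output of the leader, it allows the agents to have different orders, and it rejects arbitrary bounded matched disturbances with unknown bounds. Thus the disturbances no longer need a model. The leader, however, is still a marginally stable linear system whose matrix is passed through the network. Moreover, the followers' switching graph is undirected, observer variables are exchanged, and all measurements are exact. This leaves a basic question open. If the leader has no model either, and the sensors are not perfect, what accuracy does a given switching network permit?

We answer this question for leaders whose output is analytic and bounded by one in the strip $|\mathrm{Im}\,z|<\rho$. For every switching digraph with unit weights and dwell time $\tau$, and every noise bound $0<\delta\le 1/4$, the optimal worst-case steady-state error $J^*(\delta)$ of deterministic distributed control laws satisfies
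\begin{equation}\label{main}
\tfrac{1}{48}\,e^{-\pi\rho/(2\tau)}\,\delta^{\alpha}\;\le\;J^*(\delta)\;\le\;104\,\delta^{\alpha}.
\end{equation}
The exponent $\alpha$ is the limiting harmonic measure of the set of past instants at which the leader's output can have influenced the worst-informed follower. In comparison with the works above, the result has the following new features.

First, it is a limit on all deterministic distributed control laws, and not only the analysis of one design. Second, the upper bound requires neither a leader model, nor an undirected graph, nor a communication channel. Given a common clock and $\delta$, a follower needs only its own state and one noisy scalar, the sum of its relative outputs. Hence unlimited communication and full knowledge of the network improve the accuracy by at most a factor depending on $\rho/\tau$. Third, joint connectivity is necessary and sufficient for $J^*(\delta)\to0$ as $\delta\to0$, whereas an error proportional to $\delta$ is possible only if the network is eventually connected at every instant. The exponent decays exponentially with the peak age of the followers' information, at the exact rate $\pi/(2\rho)$.

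Several ingredients are borrowed. Harmonic measure is classically known to govern analytic continuation from a fixed set of noisy data, and Blaschke products are the usual extremal functions; see \cite{Osi,DT,Tre}. To obtain a constant independent of the number of disconnections, we adapt the alternation argument used for Chebyshev polynomials in \cite{CSZ}. Time-stamped information was used in distributed estimation of known linear systems in \cite{MRBS}. Signaling through the plant goes back to \cite{Wit}, decoding a sum of messages from their superposition is studied in \cite{NG}, and our local controller is an integral sliding mode controller \cite{US} with an adaptive gain in the spirit of \cite{Huang}. The contribution here is the matching pair of bounds \eqref{main} for a closed-loop network in which a follower sees the leader only mixed with the errors of other followers.

Section \ref{sec2} formulates the problem and defines $\alpha$. Sections \ref{sec3} and \ref{sec4} prove the lower and the upper bound, respectively. Section \ref{sec5} relates $\alpha$ to the connectivity of the network, and Section \ref{sec6} concludes the paper.

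{\bf Notation.} For $\rho>0$, let $\Pi_\rho=\{z\in\mathbb{C}:|\mathrm{Im}\,z|<\rho\}$. The set $\A_\rho$ consists of the holomorphic functions on $\Pi_\rho$ that are real on $\R$ and have modulus at most one. Thus $\A_{\rho'}\subseteq\A_\rho$ for $\rho'\ge\rho$, and Cauchy's estimate gives $|g^{(k)}|\le k!\rho^{-k}$ on $\R$ for $g\in\A_\rho$. The switching instants $0=t_0<t_1<\cdots$ satisfy $t_{m+1}-t_m\ge\tau>0$, and the switching signal $\sigma(t)$ is constant on each switching interval $[t_m,t_{m+1})$.

\section{Problem Formulation}\label{sec2}
As in \cite{Huang}, the followers are
\begin{equation}\label{plant}
y_i^{(r_i)}+f_i^T(x_i,t)\theta_i=u_i+d_i,\quad i=1,\dots,N,
\end{equation}
with output $y_i\in\R$, input $u_i\in\R$, order $r_i\ge1$, and state $x_i=\col(y_i,\dots,y_i^{(r_i-1)})$. The known function $f_i$ is continuous, and locally Lipschitz in $x_i$ uniformly in $t$. The constant vector $\theta_i$ is unknown. The disturbance $d_i$ is piecewise continuous and bounded, and its bound is unknown. In place of an exosystem, we make the following assumption on the leader's output $y_0$.

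\begin{Assumption}\label{ass1}
$y_0\in\A_\rho$.
\end{Assumption}

\begin{Remark}
Up to the scaling of the outputs, Assumption \ref{ass1} holds for every neutrally stable linear leader, whatever its order and frequencies. It also holds, for some $\rho$, for every nonlinear leader with a real analytic vector field and output map whose state lies in a compact invariant set. Indeed, by Cauchy's existence theorem, the solution then extends boundedly to a complex disc of fixed radius around every real time. Limit cycles and chaotic attractors of polynomial systems are examples.
\end{Remark}

The network is a digraph $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,1,\dots,N$, where node $0$ is the leader. It has no self-loops and no edges into node $0$. Let $a_{ij}(t)=1$ if $(j,i)$ is an edge at time $t$, and $a_{ij}(t)=0$ otherwise. We call the graph \emph{connected} if it contains a spanning tree rooted at node $0$. We call the network \emph{jointly connected} if, for some $\nu>0$, the union of the graphs over $[t,t+\nu)$ is connected for every $t\ge0$. Neither property is assumed. Follower $i$ measures $x_i$ and
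\begin{equation}\label{meas}
\psi_i(t)=\sum_{j=0}^N a_{ij}(t)\big(y_j(t)-y_i(t)\big)+w_i(t).
\end{equation}

\begin{Assumption}\label{ass2}
The noises $w_i$ are measurable, and $|w_i(t)|\le\delta$ for all $t\ge0$, where $0<\delta\le1/4$.
\end{Assumption}

For followers $j$ and $i$, write $(j,s)\preceq(i,t)$ if there are nodes $j=j_0,j_1,\dots,j_p=i$, $p\ge0$, and times $s\le s_1\le\dots\le s_p\le t$ such that $(j_{m-1},j_m)$ is an edge at time $s_m$.

We allow deterministic causal control laws of any form under which the closed-loop system has a unique solution on $[0,\infty)$. A law may know the whole switching signal, and the followers may send arbitrary data along the current edges without error or delay. The leader is sensed only through \eqref{meas}. Such a law has the following property, which we take as the definition of a \emph{distributed control law}.
\begin{itemize}
\item[(C)] For fixed initial states, parameters and disturbances, $y_i(t)$ depends on $y_0,w_1,\dots,w_N$ only through the values $a_{j0}(s)y_0(s)+w_j(s)$ with $(j,s)\preceq(i,t)$.
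\end{itemize}
A law is \emph{communication-free} if $u_i(t)$ depends only on $t$, the initial state of the $i$th controller, and the histories of $x_i$ and $\psi_i$.

\begin{Problem}
For a distributed control law, let $J$ be the supremum of
\[
\limsup_{t\to\infty}\ \max_{1\le i\le N}|y_i(t)-y_0(t)|
\]
over all initial states, parameters and disturbances, and all $y_0$ and $w_i$ satisfying Assumptions \ref{ass1} and \ref{ass2}. Determine the infimum $J^*(\delta)$ of $J$ over all distributed control laws up to a factor independent of $\delta$, and find a law that attains it up to such a factor.
\end{Problem}

The answer involves the sets
\[
\begin{split}
E_i(t)=\{s\in[0,t]:\ &a_{j0}(s)=1\text{ and }(j,s)\preceq(i,t)\\
&\text{for some follower }j\}.
\end{split}
\]
They increase with $t$. Moreover, $E_i(t)$ is the intersection of $[0,t]$ with a union of switching intervals. To see this, let $s\in E_i(t)$ and $s'\le t$ lie in the same switching interval, and replace by $s'$ all the times of the path that lie in this interval.

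Let $E\ne\R$ be a finite union of nondegenerate closed real intervals. Its harmonic measure $\omega(\cdot,E)$ is the bounded continuous function on the closure of $\Pi_\rho$ that is harmonic in $\Pi_\rho\setminus E$, equals $1$ on $E$, and vanishes on $\partial\Pi_\rho$. Put $\omega_i(t)=1$ if $t\in\overline{E_i(t)}$, and $\omega_i(t)=0$ if $E_i(t)$ is empty. Otherwise, $\overline{E_i(t)}$ is a finite union of intervals of length at least $\tau$, and we put $\omega_i(t)=\omega(t,\overline{E_i(t)})$. The \emph{exponent} of the network is
\begin{equation}\label{alpha}
\alpha=\liminf_{t\to\infty}\ \min_{1\le i\le N}\omega_i(t)\in[0,1].
\end{equation}

We use the maximum principle in the following form \cite{Ran}. A subharmonic function on $\Pi_\rho\setminus E$ is nonpositive if it is bounded above and its upper limit at every finite boundary point is nonpositive. Applied to $\ln|g/M|-\omega(\cdot,E)\ln\delta$, it gives the classical two-constants theorem.

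\begin{Lemma}\label{lem1}
If $g$ is holomorphic with $|g|\le M$ on $\Pi_\rho$ and $|g|\le M\delta$ on $E$, then $|g(z)|\le M\delta^{\omega(z,E)}$ on $\Pi_\rho$.
\end{Lemma}

\section{A Lower Bound for All Distributed Control Laws}\label{sec3}
In this section, we prove the first inequality in \eqref{main}. The number of components of $E_i(t)$ may grow without bound. We therefore first show that Lemma \ref{lem1} is sharp up to a constant independent of this number.

\begin{Lemma}\label{lem2}
Let $E$ be a nonempty finite union of disjoint compact intervals of length at least $\tau$, and let $t>\max E$. Then there exists $B\in\A_\rho$ such that $|B|\le\delta$ on $E$ and
\begin{equation}\label{extremal}
B(t)\ge\tfrac18\,e^{-\pi\rho/(2\tau)}\,\delta^{\omega(t,E)}.
\end{equation}
\end{Lemma}

\begin{Proof}
Let $\kappa=\pi/(4\rho)$. For $\zeta\in\R$, the function $b_\zeta(z)=\tanh\kappa(z-\zeta)$ maps $\Pi_\rho$ conformally onto the unit disc. Put $b_{-\infty}=1$, and fix $m$ such that $|b_{\max E}|^m\le\delta$ on $E$. Consider the products of $m$ factors $b_\zeta$, $\zeta\in[-\infty,t]$, whose modulus is at most $\delta$ on $E$. By compactness, one of them, $B$, has the largest value at $t$, and $B(t)>0$. Let $\zeta_1\le\dots\le\zeta_p<t$ be its zeros. Since $\delta<1$, we have $p\ge1$. Call $s\in E$ a contact point if $|B(s)|=\delta$.

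\emph{Step 1: $\max E$ is a contact point and exceeds $\zeta_p$.}
Suppose there is no contact point to the right of $\zeta_p$. Then $|B|<\delta$ on $E\cap[\zeta_p-\varepsilon,\infty)$ for some $\varepsilon>0$. A small decrease of $\zeta_p$ preserves this inequality, does not increase $|B|$ on the rest of $E$, and increases $B(t)$. This is a contradiction. Since $B$ is strictly increasing on $[\zeta_p,\infty)$, the contact point there is $\max E$, and $B>\delta$ on $(\max E,\infty)$.

\emph{Step 2: each $[\zeta_k,\zeta_{k+1}]$ contains a contact point.}
Suppose not, and let $U$ be an open neighborhood of this interval whose closure contains no contact point. We have
\[
b_{\zeta_k}b_{\zeta_{k+1}}=\frac{P-1}{P+1},\quad
P(s)=\frac{\cosh\kappa(2s-\zeta_k-\zeta_{k+1})}{\cosh\kappa(\zeta_{k+1}-\zeta_k)}.
\]
Fix $c\in(\max E,t)$ and let $\tilde P(s)=P(s)+\varepsilon\sinh2\kappa(s-c)$. For small $\varepsilon>0$, $\tilde P$ is a positive combination of $e^{2\kappa s}$ and $e^{-2\kappa s}$, and $\tilde P(\zeta_k)<1$. Hence $\tilde P$ has the same form as $P$, with $\zeta_k,\zeta_{k+1}$ replaced by nearby real numbers. Replace $P$ by $\tilde P$ in $B$. For small $\varepsilon$, the bound $|B|\le\delta$ persists on $E\cap\bar U$ by continuity, and on $E\setminus U$ because $1<\tilde P<P$ there. But $\tilde P(t)>P(t)$, so $B(t)$ increases, which is again a contradiction.

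\emph{Step 3: level sets.}
By Steps 1 and 2, the zeros are simple, and there are contact points $s_k$ with
\[
\zeta_1<s_1<\zeta_2<\dots<\zeta_p<s_p=\max E.
\]
Put $s_0=-\infty$, where $|B|$ tends to $1$. The signs of $B(s_0),\dots,B(s_p)$ alternate. Thus $B$ takes each value $\xi\in(-\delta,\delta)$ at some point $\zeta_k(\xi)\in(s_{k-1},s_k)$, $k=1,\dots,p$. In the variable $b_0(z)$, the function $B$ is a Blaschke product of degree $p$, and so is $B_\xi=(B-\xi)/(1-\xi B)$. Hence $B_\xi$ has no other zeros, and
\[
|B_\xi|=\prod_{k=1}^p|b_{\zeta_k(\xi)}|.
\]
Let $C_\xi$ be the product of the factors with $\zeta_k(\xi)\in E$. Since $s_1,\dots,s_p\in E$, each component of $\R\setminus E$ contains at most one $\zeta_k(\xi)$, and $(\max E,\infty)$ contains none. So the $l$th zero outside $E$, counted from the right, is at distance at least $l\tau$ from $t$. Therefore,
\begin{equation}\label{gaps}
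\begin{split}
\ln\frac{|C_\xi(t)|}{|B_\xi(t)|}&\le\sum_{l\ge1}\ln\coth(\kappa l\tau)\\
&\le\frac1{\kappa\tau}\int_0^\infty\ln\coth s\,ds=\frac{\pi\rho}{2\tau},
\end{split}
\end{equation}
because the integral equals $\pi^2/8$.

\emph{Step 4: averaging over the levels.}
Let $\langle\cdot\rangle$ denote the mean over $\xi=\delta\cos\varphi$, with $\varphi$ uniform on $(0,\pi)$. This is the equilibrium distribution of $[-\delta,\delta]$, so $\langle\ln|v-\xi|\rangle\ge\ln(\delta/2)$ for every $v\in\mathbb C$. Let $Q(z)=\langle\ln|C_\xi(z)|\rangle$. Since $1\ge|C_\xi|\ge|B_\xi|\ge|B-\xi|/2$, we have $0\ge Q\ge\ln(\delta/4)$. All the zeros of $C_\xi$ lie in $E$, so $Q$ is harmonic in $\Pi_\rho\setminus E$ and tends to zero on $\partial\Pi_\rho$. The maximum principle gives
\[
Q(t)\ge\omega(t,E)\ln(\delta/4).
\]
Finally, $B(t)>\delta$ implies
\[
|B_\xi(t)|\le\frac{B(t)+\delta}{1+\delta B(t)}\le2B(t).
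\]
Averaging \eqref{gaps} now yields $\ln(2B(t))\ge Q(t)-\pi\rho/(2\tau)$, and \eqref{extremal} follows.
\end{Proof}

We next construct one leader and one noise that mislead a follower infinitely often.

\begin{Theorem}\label{thm1}
For any distributed control law and any initial states, parameters and disturbances, there exist $y_0$ and $w_1,\dots,w_N$ satisfying Assumptions \ref{ass1} and \ref{ass2} such that
\[
\limsup_{t\to\infty}\max_i|y_i(t)-y_0(t)|\ge\tfrac1{48}\,e^{-\pi\rho/(2\tau)}\delta^\alpha.
\]
\end{Theorem}

\begin{Proof}
Choose a follower $i$ and times $T_m$ such that $\omega_i(T_m)\to\alpha$ and $2\rho\le T_{m+1}-T_m\to\infty$. There exist $B_m\in\A_\rho$ with $|B_m|\le\delta$ on $E_i(T_m)$ and
\[
B_m(T_m)\ge\tfrac18e^{-\pi\rho/(2\tau)}\delta^{\omega_i(T_m)}.
\]
Indeed, take $B_m=1$ if $E_i(T_m)$ is empty, take $B_m=\delta$ if $T_m$ is in its closure, and use Lemma \ref{lem2} otherwise. Let
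\[
g_m(z)=\tfrac16B_m(z)\,e^{-(z-T_m)^2/\rho^2}
\]
and $R_m=\{(j,s):(j,s)\preceq(i,T_m)\}$. For signs $\lambda_m\in\{-1,1\}$, define
\[
\begin{split}
y_0&=\sum_{m}\lambda_mg_m,\\
w_j(s)&=-a_{j0}(s)\sum_{m:\,(j,s)\in R_m}\lambda_mg_m(s).
\end{split}
\]
The spacing of the $T_m$ gives $\sum_me^{-(s-T_m)^2/\rho^2}\le2$ for real $s$. Hence the series for $y_0$ converges locally uniformly on $\Pi_\rho$, with $|y_0|\le2e/6<1$. If $a_{j0}(s)=1$ and $(j,s)\in R_m$, then $s\in E_i(T_m)$ and $|B_m(s)|\le\delta$. Hence $|w_j|\le\delta$. Thus both assumptions hold for every choice of the signs.

The sets $R_m$ increase with $m$. So, for $(j,s)\in R_m$, all terms with index at least $m$ cancel in $a_{j0}(s)y_0(s)+w_j(s)$. By (C), $y_i(T_m)$ depends only on $\lambda_1,\dots,\lambda_{m-1}$. We can therefore choose the signs recursively so that
\[
\Big|y_i(T_m)-\sum_{l\le m}\lambda_lg_l(T_m)\Big|\ge g_m(T_m)=\tfrac16B_m(T_m).
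\]
Since $\sum_{l>m}|g_l(T_m)|\to0$, letting $m\to\infty$ completes the proof.
\end{Proof}

\section{Output Synchronization Without Communication}\label{sec4}
In this section, we attain the order $\delta^\alpha$ by a communication-free law. There are two difficulties. First, Lemma \ref{lem1} calls for values of $y_0$ with error $O(\delta)$, whereas \eqref{meas} mixes $y_0$ with outputs whose errors are of the larger order $\delta^\alpha$. Second, these values have to cross the network without losing accuracy. We resolve both by adding to each output an oscillation of amplitude $4\delta$, from which sums of integers can be read exactly.

Choose an integer
\begin{equation}\label{ncond}
n\ge\max\Big\{\ln\frac1\delta,\ 4N+8,\ \rho^2+4,\ \frac{36}\rho,\ \frac1\tau\Big\},
\end{equation}
and let
\[
\begin{aligned}
\gamma&=e^{-2n},&H&=n^{-6},\\
L&=4n(2n^7+1),&h&=\frac{H}{8(n+1)L}.
\end{aligned}
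\]
Then $2N\gamma<\delta$, $NH<\tau$, and $1/n\le\rho\le n$. We call $[kH,(k+1)H]$ the $k$th frame and denote its midpoint by $c_k$. The second and the third quarter of a frame are each divided into $L$ slots of length $(2n+2)h$. Fix a smooth function $\beta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let
\[
\chi(s)=\beta(s)\,\beta(2n+2-s)\cos\pi s.
\]

At time $kH$, follower $i$ holds a table of integers $V_{il}\in[0,4/\gamma]$, $k-n^7\le l<k$. A zero entry is regarded as empty. A nonzero entry represents the estimate $\gamma V_{il}-2$ of $y_0(c_l)$. The initial table is arbitrary. In the $k$th frame, the follower performs the following operations.

\emph{1) Prediction.} Take the largest $\hat\rho\in[1/n,n]$ for which some $p\in\A_{\hat\rho}$ satisfies
\begin{equation}\label{fit}
|p(c_l)+2-\gamma V_{il}|\le2\delta\quad\text{for all nonzero }V_{il},
\end{equation}
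and select such a function $p_{ik}$ by a fixed rule. If any $\hat\rho$ is feasible, a largest one exists by Montel's theorem. If none is, let $p_{ik}=0$. Also, let $p_{i,-1}=0$.

\emph{2) Reference.} Form a word consisting of the integer
\[
Y_i=\lfloor(p_{ik}(c_k)+2)/\gamma\rfloor,
\]
the entries $V_{il}$, and the flags $U_{il}=\min\{V_{il},1\}$. Each of these $2n^7+1$ integers is written with $4n$ binary digits, which is possible because $4/\gamma<2^{4n}$. Assign the resulting $L$ bits to the slots of the second quarter, and again to those of the third quarter. If $b_{i}(s)$ is the bit of the slot starting at time $s$, the reference on the frame is
\begin{equation}\label{ref}
\begin{split}
q_i(t)={}&p_{i,k-1}(t)+\beta\big(\tfrac{4(t-kH)}{H}\big)(p_{ik}-p_{i,k-1})(t)\\
&+4\delta\sum_sb_i(s)\,\chi\big(\tfrac{t-s}{h}\big).
\end{split}
\end{equation}
The function $q_i$ is smooth on $[0,\infty)$, and its restriction to a frame is known at the start of that frame.

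\emph{3) Tracking.} On the frame, let $\tilde q_i$ be $q_i$ plus the polynomial of degree less than $2r_i$ for which the derivatives of $\tilde q_i$ of orders $0,\dots,r_i-1$ equal those of $y_i$ at $kH$ and those of $q_i$ at $(k+1)H$. Apply
\begin{equation}\label{law}
\begin{split}
u_i&=\tilde q_i^{(r_i)}-\phi_i^2\eta_i-\hat D_i\phi_i\sgn(\eta_i),\\
\eta_i&=y_i^{(r_i-1)}-\tilde q_i^{(r_i-1)},\quad\phi_i=1+\|f_i(x_i,t)\|.
\end{split}
\end{equation}
The gain $\hat D_i\ge0$ is increased by one at the end of the frame unless $\eta_i$ has vanished throughout the frame. Solutions are understood in the sense of Filippov \cite{Fil}.

\emph{4) Decoding.} For the slot starting at $s$, round $\Lambda_s\psi_i/(4\delta)$ to a nearest integer, where
\[
\Lambda_sg=4^{-n}\sum_{m=0}^{2n}\binom{2n}{m}(-1)^{m+1}g\big(s+(m+1)h\big).
\]
Adding the results with their binary weights gives integers $\hat Y$, $\hat V_l$ and $\hat U_l$ for each of the two copies of the word. The frame is \emph{accepted} if the two copies give the same integers.

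\emph{5) Table update.} At the end of the frame, create the entry $V_{ik}=0$. If the frame is accepted, then:
\begin{itemize}
\item[a)] compute $v=\psi_i(c_k)-\gamma\hat Y$, and set $V_{ik}=\lfloor v/\gamma\rfloor$ if $v>1/2$;
\item[b)] for each $l<k$ with $V_{il}=0$ and $\hat U_l>0$, set $V_{il}=\lfloor\hat V_l/\hat U_l\rfloor$.
\end{itemize}
Values outside $[0,4/\gamma]$ are replaced by zero. Whether or not the frame is accepted, the oldest entry is discarded.

Apart from the follower's own $r_i$ and $f_i$, this law involves only $\delta$ and $n$. We analyze it through three lemmas.

\begin{Lemma}\label{lem3}
The closed-loop system has a unique solution on $[0,\infty)$, and there is a frame boundary $T_0$ such that $y_i=q_i$ on $[T_0,\infty)$ for all $i$.
\end{Lemma}

\begin{Proof}
Within a frame, the followers' equations are decoupled, and
\[
\dot\eta_i=d_i-f_i^T\theta_i-\phi_i^2\eta_i-\hat D_i\phi_i\sgn(\eta_i),\quad\eta_i(kH)=0.
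\]
The right-hand side is locally Lipschitz in $x_i$ except for the factor $-\sgn(\eta_i)$, which is nonincreasing in the last component of $x_i$. So the equation for $x_i$ is locally one-sided Lipschitz and has a unique local forward solution. With $D_i=\max\{\sup_t|d_i(t)|,\|\theta_i\|\}$, we have almost everywhere
\[
\eta_i\dot\eta_i\le-\phi_i^2\eta_i^2+(D_i-\hat D_i)\phi_i|\eta_i|\le D_i^2/4.
\]
Thus $\eta_i$, and hence $x_i$, cannot escape in finite time. The first inequality also shows that $\eta_i\equiv0$ on the frame if $\hat D_i\ge D_i$. Therefore, $\hat D_i$ is increased only finitely often, and $\eta_i\equiv0$ on all frames after the last increase. On these frames, $y_i=\tilde q_i$. From the second of them on, the correcting polynomial is zero, so $y_i=q_i$.
\end{Proof}

\begin{Lemma}\label{lem4}
Under Assumptions \ref{ass1} and \ref{ass2}, the following hold after $T_0$.
\begin{itemize}
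\item[i)] If $lH\ge T_0$ and $V_{il}\ne0$, then $|y_0(c_l)+2-\gamma V_{il}|\le2\delta$.
\item[ii)] Suppose the $k$th frame contains no switching instant and $(j,i)$ is an edge during it. If $j=0$, the update makes $V_{ik}$ nonzero. If $j\ge1$, it leaves or makes $V_{il}$ nonzero whenever $V_{jl}\ne0$ at time $kH$.
\end{itemize}
\end{Lemma}

\begin{Proof}
Since $\chi(m)=(-1)^m$ for $m=1,\dots,2n+1$, the functional $\Lambda_s$ takes the value $1$ on $\chi((\cdot-s)/h)$. Also, $|\Lambda_sw_i|\le\delta$. The leader's output and all the predictions belong to $\A_{1/n}$. As $4^n\Lambda_s$ is, up to sign, a finite difference of order $2n$, every $p\in\A_{1/n}$ satisfies
\[
|\Lambda_sp|\le4^{-n}h^{2n}(2n)!\,n^{2n}\le(n^2h)^{2n}\le\gamma.
\]
Put $b_0(s)=0$. If the graph is constant on the slot, then \eqref{meas}, \eqref{ref} and Lemma \ref{lem3} give
\[
\Big|\frac{\Lambda_s\psi_i}{4\delta}-\sum_{j=0}^Na_{ij}\big(b_j(s)-b_i(s)\big)\Big|\le\frac{\delta+2N\gamma}{4\delta}<\frac12.
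\]
So the rounding returns the sum exactly.

A frame contains at most one switching instant. Hence the graph at $c_k$ is in force during at least one whole copy of the word. It follows that, in an accepted frame, every decoded integer is
\begin{equation}\label{decoded}
\hat X=\sum_{j=0}^Na_{ij}(c_k)(X_j-X_i),
\end{equation}
where $X_j$ is the corresponding integer in the word of follower $j$ and $X_0=0$. A frame without a switching instant is always accepted.

Consider rule a). We have $y_j(c_k)=p_{jk}(c_k)$, so $y_j(c_k)+2-\gamma Y_j\in[0,\gamma)$ for $j\ge1$. By \eqref{meas} and \eqref{decoded},
\[
\big|v-a_{i0}(c_k)\big(y_0(c_k)+2\big)\big|\le\delta+N\gamma<2\delta-\gamma.
\]
Since $1\le y_0+2\le3$ and $\delta\le1/4$, we have $v>1/2$ exactly when $a_{i0}(c_k)=1$. In this case, the new entry is nonzero and satisfies i).

Consider rule b). If $V_{il}=0$, then $U_{il}=0$. By \eqref{decoded}, $\hat U_l$ is the number of neighboring followers whose $l$th entry is nonzero, and $\hat V_l$ is the sum of these entries. The integer part of their mean lies between the smallest and the largest of them. Thus i) follows by induction over the frames, and ii) follows as well.
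\end{Proof}

\begin{Lemma}\label{lem5}
Let $g\in\A_\rho$, let $I$ be a compact interval of length $\ell\in(0,\rho/3]$, and let $\varepsilon\ge e^{-n}$. Suppose every point of $I$ is within $\ell/(4n^2)$ of a point of $I$ at which $|g|\le\varepsilon$. Then
\[
|g^{(r)}|\le(4+r!)\,(2n^2/\ell)^r\varepsilon\quad\text{on }I,\quad r=0,1,\dots
\]
\end{Lemma}

\begin{Proof}
Let $P$ be the Taylor polynomial of $g$ of degree $n$ at the midpoint of $I$. On the disc of radius $\ell$ around this point, $|g-P|\le\sum_{m>n}3^{-m}\le\varepsilon$. Let $M=\max_I|P|$. Markov's inequality states that $|P'|\le2n^2M/\ell$ on $I$. Hence $M\le2\varepsilon+M/2$, that is, $M\le4\varepsilon$. Repeating Markov's inequality gives $|P^{(r)}|\le4\varepsilon(2n^2/\ell)^r$ on $I$, and Cauchy's estimate gives $|(g-P)^{(r)}|\le r!\,\varepsilon(2/\ell)^r$ on $I$.
\end{Proof}

We are now ready for the upper bound.

\begin{Theorem}\label{thm2}
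Under Assumptions \ref{ass1} and \ref{ass2} and condition \eqref{ncond}, the communication-free law 1)--5) achieves, for all initial states, parameters and disturbances and for $i=1,\dots,N$,
\begin{align}
\limsup_{t\to\infty}|y_i(t)-y_0(t)|&\le104\,\delta^\alpha,\label{up0}\\
\limsup_{t\to\infty}|y_i^{(r)}(t)-y_0^{(r)}(t)|&\le K_r\,n^{15r}\delta^\alpha,\quad r\ge1,\label{up1}
\end{align}
where $K_r$ depends only on $r$, $\rho$ and $\beta$.
\end{Theorem}

\begin{Proof}
Let $T=kH\ge T_0+n$. The table at time $T$ covers the frames in $[T-n,T]$. By Lemma \ref{lem4}~i), $y_0$ satisfies \eqref{fit}, so $\hat\rho\ge\rho$. Hence $g=(p_{ik}-y_0)/2$ belongs to $\A_\rho$, and
\begin{equation}\label{samples}
|g(c_l)|\le2\delta\quad\text{whenever }V_{il}\ne0\text{ at time }T.
\end{equation}
Choose $t'\in[T-2n^{-3},T-NH]$ such that $(t'-n^{-3},t']$ contains no switching instant. If the choice $T-NH$ fails because of an instant $t_m$, then $t'=t_m-H$ works.

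\emph{Step 1: $|g|\le10\delta$ on $E_i(t')\cap[T-n+1,t']$.}
Every point of this set lies in a compact interval $I\subset[T-n,t']$ of length $n^{-3}$ whose interior is contained in $E_i(t')$ and contains no switching instant. Suppose the frames $l,\dots,l+N-1$ lie in the interior of $I$. We claim that $V_{il}\ne0$ at time $T$.

Since $c_l\in E_i(t')$, there are nodes $0=j_0,j_1,\dots,j_p=i$ and times $c_l=s_1\le\dots\le s_p\le t'$ such that $(j_{m-1},j_m)$ is an edge at time $s_m$. After removing cycles, $p\le N$. By moving each $s_m$ back within its switching interval, we may assume that it is either $c_l$ or a switching instant. Let
\[
l_m=\lfloor s_m/H\rfloor+m-1.
\]
Then $l=l_1<\dots<l_p$. If $s_m=c_l$, frame $l_m$ lies in the interior of $I$. Otherwise, it lies in $(s_m,s_m+NH]$, and $NH<\tau$. In both cases, frame $l_m$ contains no switching instant, and the edge $(j_{m-1},j_m)$ is present during it. By Lemma \ref{lem4}~ii) and induction, follower $j_m$ has a nonzero $l$th entry at the end of frame $l_m$. Frame $l_p$ ends no later than $t'+NH\le T$, and the $l$th entries have not been discarded by time $T$. This proves the claim.

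Every point of $I$ is within $(N+1)H\le n^{-3}/(4n^2)$ of such a midpoint $c_l$. By \eqref{samples} and Lemma \ref{lem5}, $|g|\le10\delta$ on $I$.

\emph{Step 2: continuation across the disconnections.}
Let
\[
\alpha_T=\inf_{s\ge T-1}\min_j\omega_j(s),
\]
so that $\alpha_T\to\alpha$ as $T\to\infty$. For $s\in[T-1,t']$, consider $G(z)=g(z)e^{-(z-s)^2/\rho^2}$. On $\Pi_\rho$, $|G|\le e<10$. At real points before $T-n+1$, \eqref{ncond} gives
\[
|G|\le e^{-(n-2)^2/\rho^2}\le e^{-n}\le\delta.
\]
Together with Step 1 and $E_i(s)\subseteq E_i(t')$, this shows that $|G|\le10\delta$ on $\overline{E_i(s)}$. Therefore,
\begin{equation}\label{past}
|g(s)|\le10\,\delta^{\omega_i(s)}\le10\,\delta^{\alpha_T},\quad s\in[T-1,t'].
\end{equation}
Here the first inequality is immediate if $E_i(s)$ is empty or $s\in\overline{E_i(s)}$, and follows from Lemma \ref{lem1} otherwise.

\emph{Step 3: the next two frames.}
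Let $\ell=\min\{1,\rho/3\}$ and $I=[T+2H-\ell,T+2H]$. The part of $I$ to the right of $t'$ has length at most $3n^{-3}\le\ell/(4n^2)$. By \eqref{past} and Lemma \ref{lem5}, on $[T,T+2H]$ we have
\begin{equation}\label{future}
|(p_{ik}-y_0)^{(r)}|\le20\,(4+r!)\,(2n^2/\ell)^r\,\delta^{\alpha_T}.
\end{equation}
For $r=0$, the right-hand side is $100\,\delta^{\alpha_T}$. On the $k$th frame, $y_i=q_i$ differs by at most $4\delta\le4\delta^\alpha$ from a convex combination of $p_{i,k-1}$ and $p_{ik}$. Applying \eqref{future} to both and letting $k\to\infty$ gives \eqref{up0}. Finally, $H^{-1}=n^6$, $h^{-1}=O(n^{15})$, and the derivatives of $\chi$ have bounds independent of $n$. Differentiating \eqref{ref} and using \eqref{future} gives \eqref{up1}.
\end{Proof}

Our law has property (C), by induction over the frames. Theorems \ref{thm1} and \ref{thm2} thus give the following result.

\begin{Corollary}\label{cor1}
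For every switching digraph with unit weights and dwell time $\tau$, every $\rho>0$, and every $\delta\in(0,1/4]$, the optimal error $J^*(\delta)$ satisfies \eqref{main}.
\end{Corollary}

\begin{Remark}
For all small $\delta$, the choice $n=\lceil\ln(1/\delta)\rceil$ satisfies \eqref{ncond}. The law is then independent of $N$, $\tau$, $\rho$ and the graph, and \eqref{up1} exceeds $\delta^\alpha$ only by a power of $\ln(1/\delta)$. Suppose, as in \cite{Huang}, that $f_i$ is bounded uniformly in $t$ when $x_i$ is bounded. Then \eqref{plant} and Theorem \ref{thm2} show that $u_i$ is bounded. If $\alpha>0$, its ultimate bound stays bounded as $\delta\to0$.
\end{Remark}

\begin{Remark}
The table has $O(n^8)$ bits, and $\psi_i$ is sampled $O(n^{15})$ times per unit time. These costs are polynomial in $\ln(1/\delta)$, but they are large and have not been optimized. The law is meant to establish what is achievable. Its decoding relies on the common clock, the unit weights and the knowledge of $\delta$.
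\end{Remark}

\section{The Exponent of a Switching Network}\label{sec5}
In this section, we express $\alpha$ in more familiar terms. The age of the information of follower $i$ is $A_i(t)=t-\sup E_i(t)$, with $A_i(t)=\infty$ if $E_i(t)$ is empty. Define the peak age $A$ and a function $\Phi$ by
\[
\begin{split}
A&=\limsup_{t\to\infty}\max_iA_i(t),\\
\Phi(a)&=\frac2\pi\arcsin e^{-\pi a/(2\rho)},\quad\Phi(\infty)=0.
\end{split}
\]

\begin{Theorem}\label{thm3}
The exponent \eqref{alpha} satisfies
\begin{equation}\label{age}
\big(1-e^{-\pi\tau/(2\rho)}\big)\Phi(A)\le\alpha\le\Phi(A).
\end{equation}
Moreover:
\begin{itemize}
\item[i)] $\alpha>0$ if and only if the network is jointly connected;
\item[ii)] $\alpha=1$ if and only if $\bar{\mathcal G}_{\sigma(t)}$ is connected for all sufficiently large $t$;
\item[iii)] for a fixed jointly connected network, $\alpha\to1$ as $\rho\to\infty$.
\end{itemize}
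\end{Theorem}

\begin{Proof}
The map $z\mapsto(e^{\pi z/\rho}-1)^{1/2}$ takes $\Pi_\rho\setminus(-\infty,0]$ conformally onto the right half-plane. The two sides of the slit go to the segment of the imaginary axis of length two centered at the origin. Hence, for $a>0$,
\[
\omega(a,(-\infty,0])=\frac2\pi\arctan\frac1{\sqrt{e^{\pi a/\rho}-1}}=\Phi(a).
\]
Let $a=A_i(t)\in(0,\infty)$. Then
\[
I:=[t-a-\tau,t-a]\subseteq\overline{E_i(t)}\subseteq(-\infty,t-a].
\]
By the maximum principle, $\omega$ is monotone and subadditive in the set. Thus
\[
\Phi(a)-\Phi(a+\tau)\le\omega(t,I)\le\omega_i(t)\le\Phi(a).
\]
The convexity of $\arcsin$ on $[0,1]$ gives $\Phi(a+\tau)\le e^{-\pi\tau/(2\rho)}\Phi(a)$. For $a=0$ and $a=\infty$, we have $\omega_i(t)=\Phi(a)$ by definition. Since $\Phi$ is continuous and decreasing, \eqref{age} follows.

i) By \eqref{age}, $\alpha>0$ if and only if $A<\infty$. Suppose the network is jointly connected, and split $[t-N\nu,t)$ into $N$ windows of length $\nu$. Consider the nodes reached from node $0$ along paths with nondecreasing times starting at or after $t-N\nu$. Until all nodes are reached, each window contains an edge leaving this set, and so adds a node. Hence $A\le N\nu$. Conversely, if $A<\infty$, the union of the graphs over $[t-A-1,t]$ is connected for all large $t$. Taking $\nu$ large enough to cover the initial period gives joint connectivity.

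ii) If the graph is connected at time $t$, then $t\in E_i(t)$ and $\omega_i(t)=1$ for all $i$. If follower $i$ is not reachable from node $0$ on $[t_m,t_{m+1})$, then $A_i(t)\ge t-t_m$ on that interval. If such intervals occur infinitely often, then $A\ge\tau$ and $\alpha\le\Phi(\tau)<1$.

iii) Let $\Gamma$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. Its level curves are the ellipses with foci at the ends of $I$ and semi-axes $(\tau/2)\cosh\Gamma$ and $(\tau/2)\sinh\Gamma$. So $\Gamma\ge\sinh^{-1}(2\rho/\tau)$ on $\partial\Pi_\rho$, and $\Gamma(t)=\cosh^{-1}(1+2a/\tau)$. The maximum principle gives $1-\omega(\cdot,I)\le\Gamma/\sinh^{-1}(2\rho/\tau)$. Hence
\[
\alpha\ge1-\frac{\cosh^{-1}(1+2A/\tau)}{\sinh^{-1}(2\rho/\tau)},
\]
and the right-hand side tends to $1$ as $\rho\to\infty$.
\end{Proof}

\begin{Remark}
The exponent depends on the order in which the graphs occur. Consider the path $0\to1\to\dots\to N$, $N\ge2$, whose edges are activated periodically, one at a time and each for a duration $\tau$. If they are activated from the leader outward, then $A=2(N-1)\tau$. If they are activated in the reverse order, then $A=N(N-1)\tau$. The two networks have the same average Laplacian. By \eqref{age}, however, their exponents are of the orders
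\[
e^{-\pi(N-1)\tau/\rho}\quad\text{and}\quad e^{-\pi N(N-1)\tau/(2\rho)}.
\]
In both cases, the number of accurate sensor digits needed for a fixed small worst-case error grows at least exponentially with $N$, whatever distributed control law is used.
\end{Remark}

We finally remove the normalization in Assumption \ref{ass1} and return to linear leaders.

\begin{Corollary}\label{cor2}
There is a family of communication-free laws with a common clock, depending only on $\delta$ and on each follower's own $r_i$ and $f_i$, with the following properties under Assumption \ref{ass2}.
\begin{itemize}
\item[i)] If $y_0$ is real on $\R$ and has a bounded holomorphic extension to $\Pi_\rho$, then, for all small $\delta$, the steady-state error is at most $104\,\delta^\alpha\ln(1/\delta)$.
\item[ii)] If $y_0$ is generated by a neutrally stable linear system, of unknown order and with unknown matrices, and the network is jointly connected, then the steady-state error is at most $\delta^{1-o(1)}$ as $\delta\to0$.
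\end{itemize}
\end{Corollary}

\begin{Proof}
Let $M=\max\{1,\ln(1/\delta)\}$. The scaled outputs $y_i/M$ obey equations of the form \eqref{plant} and \eqref{meas}, with noise bound $\delta/M$. Apply our law to them with $n=\lceil\ln(M/\delta)\rceil$. For all small $\delta$, we have $y_0/M\in\A_\rho$, and \eqref{ncond} holds for the scaled problem. Theorem \ref{thm2} bounds the error by $104M(\delta/M)^\alpha\le104M\delta^\alpha$, which is i). In case ii), $y_0$ is a finite sum of sinusoids and is bounded on every strip. So i) applies for every $\rho$, and ii) follows from Theorem \ref{thm3}~iii).
\end{Proof}

\begin{Remark}
Theorem \ref{thm1} concerns the worst case over the whole class $\A_\rho$. Smaller classes, such as the outputs of a known exosystem in \cite{Huang,CLH}, may allow smaller errors.
\end{Remark}

\section{Conclusion}\label{sec6}
In this paper, we have considered output synchronization to a leader that is known only to be analytic and bounded in a strip. For every switching digraph with unit weights and a dwell time, the optimal worst-case steady-state error of deterministic distributed control laws under a noise bound $\delta$ is $\delta^\alpha$, up to a factor depending only on $\rho/\tau$. The exponent is a limiting harmonic measure, and it is positive exactly for jointly connected networks. Given a common clock and the noise bound, uncertain nonlinear followers with bounded matched disturbances attain this order from their own states and summed relative outputs. We have not determined whether it can be attained without communication when the edge weights, the clock offsets or the noise bound are unknown.

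\end{document}
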